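\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newcommand{\one}{\mathbf{1}^{\mathsf T}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\uVec}{\mathbf{u}}
\newcommand{\wVec}{\mathbf{w}}
\newcommand{\dVec}{\boldsymbol{\delta}}

\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{\LARGE \bf
A short optimality proof for constant droop setpoints in microgrids
with fixed commitment and proportional storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Pratap, Hofmann and Hans on islanded
microgrids with saturating droop control. The theorem states that one
choice of constant power setpoints minimizes the operating cost in every
scenario of renewable infeed and load. It assumes always-on conventional
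units that can cover the load, lossless storage units that are scaled
copies of one another, and uniform linear costs with a storage weight
between zero and the fuel weight. We give a short, self-contained proof.
A single forward induction shows that the setpoints minimize both the
accumulated conventional generation and the accumulated curtailment, and
the cost is a nonnegative combination of these two sums plus a constant.
With the same storage and cost assumptions, the proof also gives
optimality for any fixed on/off schedule under which the setpoints are
feasible. Small examples mark the limits of the result.
\end{abstract}

\begin{keywords}
Microgrids, droop control, energy storage, regret, sample-path comparison.
\end{keywords}

\section{Introduction}

An islanded microgrid (MG) with renewable energy sources (RES) has to
decide at every step whether to use its stored energy or to keep it. The
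obvious rule takes renewable power first, stored energy second and
conventional generation last. This rule needs no forecast, so it is
useful to know when no forecast could improve on it.

Such greedy rules have been studied for several storage models. Su and
El~Gamal \cite[Thm.~1 and Sec.~5]{SuElGamal} show that greedy operation
of one lossy storage unit minimizes average conventional generation.
They use dynamic programming, with two bounds on how the cost-to-go
depends on the stored energy \cite[Lem.~1]{SuElGamal}. Zachary
\cite[Prop.~1]{Zachary} shows that any policy for several stores can be
modified into a greedy one without increasing the unserved energy. He
also observes that proportional stores can be run as a single store.

Pratap, Hofmann and Hans \cite[Prop.~1]{PHH} realize the greedy rule by
constant setpoints in the saturating droop model of \cite{HSH}. They
prove it optimal for always-on conventional units, under the load,
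storage and cost assumptions recalled in Section~\ref{sec:proof}. Their
proof also runs backward in time. It optimizes the last step, imports
monotonicity properties from \cite{HSH}, bounds the value of additional
stored energy from both sides, and then rules out deviations at earlier
steps.

We replace these four stages by one direct comparison with an arbitrary
competing trajectory. Let $a$ and $b$ be the accumulated amounts by which
the constant setpoints exceed the competitor in conventional generation
and in curtailment. We show that $a$ can rise only at a step that ends
with empty storage, and then not above the previous value of $b$. The
same holds for $b$, with full storage and the previous value of $a$. Both
start at zero, so neither ever becomes positive. The argument uses no
cost-to-go, modifies no policy and relies on no cited result. It also
applies to any fixed switching schedule under which the setpoints are
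feasible, a case in which \cite{PHH} does not claim optimality.

The idea of minimizing two accumulated corrections at once is borrowed.
It is the classical minimality property of the two-sided regulator, or
Skorokhod reflection; see \cite{Harrison,AK}. That regulator acts only at
the boundary, whereas power limits can force generation or curtailment
at any storage level. We avoid these extra cases by looking only at steps
where the competitor generates or curtails less, because at such steps
the power limits cannot all be active.

Section~\ref{sec:model} states the model and Section~\ref{sec:problem}
the control problem. Section~\ref{sec:proof} contains the proof and its
extension to switching schedules. Section~\ref{sec:case} gives examples.

\section{Microgrid model with saturation}
\label{sec:model}

We use the model of \cite{PHH}, with the horizon shifted to
$k=1,\dots,N_p$.

\subsection{Preliminaries}
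Inequalities, $\min$ and $\max$ act on vectors element-wise, and $\one z$
is the sum of the entries of $z$. For $z^{\min}\le z^{\max}$, let
\[
\sat(z^{\min},z,z^{\max})=\min(\max(z,z^{\min}),z^{\max}).
\]
The subscripts $t$, $s$ and $r$ refer to conventional (thermal), storage
and renewable units. A time argument is omitted only when it equals $k$.

\subsection{Model}
The power outputs $p_t,p_s,p_r$ and the load $w_d\le\mathbf 0$ satisfy
\begin{equation}\label{eq:balance}
\one p_t+\one p_s+\one p_r+\one w_d=0 .
\end{equation}
The stored energy starts at $x(0)=x^0\in[x^{\min},x^{\max}]$ and, with
sampling time $T_s>0$, follows
\begin{equation}\label{eq:dynamics}
x(k)=x(k-1)-T_s\,p_s(k).
\end{equation}
All units respond to a common frequency deviation $\rho(k)\in\mathbb R$.
Given setpoints $u=(u_t,u_s,u_r)$, a binary on/off vector $\delta$ and
the available renewable power $w_r$, their outputs are
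\begin{subequations}\label{eq:droop}
\begin{align}
p_t&=\diag(\delta)\sat(p_t^{\min},\,u_t+\chi_t\rho,\,p_t^{\max}),
   \label{eq:droopt}\\
p_s&=\sat(\bar p_s^{\min},\,u_s+\chi_s\rho,\,\bar p_s^{\max}),
   \label{eq:droops}\\
p_r&=\sat(\mathbf 0,\,u_r+\chi_r\rho,\,w_r),
   \label{eq:droopr}
\end{align}
\end{subequations}
where
\begin{equation}\label{eq:adjusted}
\begin{aligned}
\bar p_s^{\min}&=\max\big(p_s^{\min},\,(x(k-1)-x^{\max})/T_s\big),\\
\bar p_s^{\max}&=\min\big(p_s^{\max},\,(x(k-1)-x^{\min})/T_s\big).
\end{aligned}
\end{equation}
We use the physical conventions that are partly implicit in \cite{PHH}:
the inverse droop gains $\chi_t,\chi_s,\chi_r$ are positive,
$p_s^{\min}\le\mathbf 0\le p_s^{\max}$, and
$\mathbf 0\le w_r\le p_r^{\max}$.

By construction, every solution of
\eqref{eq:balance}--\eqref{eq:adjusted} respects the limits
\begin{equation}\label{eq:limits}
\begin{gathered}
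\diag(\delta)p_t^{\min}\le p_t\le\diag(\delta)p_t^{\max},\quad
\mathbf 0\le p_r\le w_r,\\
p_s^{\min}\le p_s\le p_s^{\max},\quad
x^{\min}\le x\le x^{\max},
\end{gathered}
\end{equation}
and so $\bar p_s^{\min}\le\mathbf 0\le\bar p_s^{\max}$ at the next step.
A control is \emph{feasible} if at each step some $\rho$ solves
\eqref{eq:balance}. All outputs are nondecreasing in $\rho$ and their sum
is prescribed, so they do not depend on which solution is taken.

\section{Minimum-regret control problem}
\label{sec:problem}

\subsection{Uncertainty model}
We write $\uVec$, $\dVec$ and $\wVec$ for the sequences of $u$, $\delta$
and $w=(w_r,w_d)$ over the horizon. A \emph{scenario} is any $\wVec$
between given forecast bounds $\wVec^{\min}$ and $\wVec^{\max}$.

\subsection{Operating cost}
As in \cite[Prop.~1]{PHH}, the conventional units share one scalar fuel
weight $C_t$, and the storage units share one scalar weight $C_s$. A
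feasible control has the cost
\begin{equation}\label{eq:cost}
J(\uVec,\dVec,\wVec)=\sum_{k=1}^{N_p}
\big(C_t\one p_t(k)+C_s\one p_s(k)\big)+K(\dVec).
\end{equation}
Here
$K(\dVec)=\sum_k\big(C_{\rm on}^{\mathsf T}\delta(k)
+C_{\rm sw}^{\mathsf T}|\delta(k)-\delta(k-1)|\big)$
collects the running and switching costs, with $\delta(0)$ given.

\subsection{Minimum-regret operation}
The regret of a control is its excess cost over the best control for the
scenario that occurs. With all conventional units on, the problem of
\cite{PHH} takes the following form.

\begin{problem}[Always-on minimum regret]\label{prob:regret}
\[
\min_{\uVec}\max_{\wVec}
\Big(J(\uVec,\mathbf 1,\wVec)-\min_{\uVec'}J(\uVec',\mathbf 1,\wVec)\Big),
\]
where $\wVec$ ranges over the scenarios and $\uVec,\uVec'$ over feasible
setpoint sequences with values in $[u^{\min},u^{\max}]$.
\end{problem}

\section{Solution by forward comparison}
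\label{sec:proof}

We first treat always-on conventional units and then allow switching.

\subsection{Optimality of the constant setpoints}
The assumptions are those of \cite{PHH}.
\begin{enumerate}
\item The cost weights satisfy $0\le C_s\le C_t$.
\item The storage units are proportional: there are $\sigma_i>0$ such
that the tuple
\[
\tfrac{1}{\sigma_i}\big(\chi_{s,i},\ p_{s,i}^{\min},\ p_{s,i}^{\max},\
x_i^{\max}-x_i^{\min},\ x_i^0-x_i^{\min}\big)
\]
is the same for all $i$.
\item The conventional units can cover the load:
$\one p_t^{\min}\le-\one w_d(k)\le\one p_t^{\max}$ at every step of every
scenario.
\end{enumerate}
The constant setpoints $u^*$ of \cite{PHH} are
\begin{equation}\label{eq:setpoints}
\begin{gathered}
u_t^*=p_t^{\min}-\rho_s^{\max}\chi_t,\qquad u_s^*=\mathbf 0,\\
u_r^*=p_r^{\max}-\rho_s^{\min}\chi_r,
\end{gathered}
\end{equation}
with $\rho_s^{\min}=\min_i p_{s,i}^{\min}/\chi_{s,i}\le0$ and
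$\rho_s^{\max}=\max_i p_{s,i}^{\max}/\chi_{s,i}\ge0$.
The next statement is \cite[Prop.~1]{PHH}, with the optimality claim
made in its proof written out.

\begin{prop}\label{prop:main}
Let Assumptions 1--3 hold, let all conventional units be on, and let
$u^{\min}\le u^*\le u^{\max}$. Then, in every scenario $\wVec$, every
setpoint sequence $\uVec$ is feasible and
\[
J(u^*,\mathbf 1,\wVec)\le J(\uVec,\mathbf 1,\wVec).
\]
In particular, $u^*$ solves Problem~\ref{prob:regret} with zero regret.
\end{prop}

\begin{proof}
\emph{Feasibility.} The left side of \eqref{eq:balance} is continuous in
$\rho$. All units saturate for large $|\rho|$, so by Assumption~3 it is
nonpositive for very negative $\rho$ and nonnegative for very positive
$\rho$. Hence it has a zero.

\emph{Two sums.} Fix $\wVec$. Starred variables belong to $u^*$ and
unstarred ones to $\uVec$. Define
\[
a(k)=\sum_{j=1}^k\one(p_t^*-p_t)(j),\quad
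b(k)=\sum_{j=1}^k\one(p_r-p_r^*)(j).
\]
By \eqref{eq:balance}, $\sum_{j=1}^k\one(p_s^*-p_s)(j)=b(k)-a(k)$.
Inserting this into \eqref{eq:dynamics} and \eqref{eq:cost} gives
\begin{align}
\one\big(x^*(k)-x(k)\big)&=T_s\big(a(k)-b(k)\big),\label{eq:gap}\\
J^*-J&=(C_t-C_s)\,a(N_p)+C_s\,b(N_p).\label{eq:costgap}
\end{align}
By Assumption~1, it suffices to show that $a$ and $b$ are never positive.

\emph{Effect of the setpoints.} Under $u^*$, the middle arguments in
\eqref{eq:droopt} and \eqref{eq:droopr} are
$p_t^{\min}+\chi_t(\rho^*-\rho_s^{\max})$ and
$p_r^{\max}+\chi_r(\rho^*-\rho_s^{\min})$. Therefore
\begin{subequations}\label{eq:priority}
\begin{align}
\rho^*\le\rho_s^{\max}&\ \Rightarrow\
   p_t^*=\diag(\delta)p_t^{\min}\le p_t,\label{eq:priot}\\
\rho^*\ge\rho_s^{\min}&\ \Rightarrow\
   p_r^*=w_r\ge p_r.\label{eq:prior}
\end{align}
\end{subequations}
Next, divide row $i$ of \eqref{eq:dynamics}, \eqref{eq:droops} and
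\eqref{eq:adjusted} by $\sigma_i$. By Assumption~2 and $u_s^*=\mathbf 0$,
the levels $(x_i^*-x_i^{\min})/\sigma_i$ obey the same recursion from the
same initial value, so they coincide. Thus, under $u^*$, if one storage
unit is empty or full, then all are.

\emph{Induction.} We have $a(0)=b(0)=0$. Suppose that $a(k-1)\le0$ and
$b(k-1)\le0$. Only a sum that rises at step $k$ needs to be checked.

If $a$ rises, then $\rho^*>\rho_s^{\max}$ by \eqref{eq:priot}, so $b$
does not rise by \eqref{eq:prior}. By \eqref{eq:balance}, some storage
unit $i$ then has
\[
p_{s,i}^*<p_{s,i}\le p_{s,i}^{\max}<\chi_{s,i}\rho^* .
\]
Its output is below both its droop command and its power limit, so
\eqref{eq:droops} and \eqref{eq:adjusted} force
$p_{s,i}^*=(x_i^*(k-1)-x_i^{\min})/T_s$. This unit ends the step empty,
and hence all do: $x^*(k)=x^{\min}\le x(k)$. By \eqref{eq:gap},
\[
a(k)\le b(k)\le b(k-1)\le0 .
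\]

Symmetrically, if $b$ rises, then $\rho^*<\rho_s^{\min}$ and $a$ does not
rise, by \eqref{eq:priority}. Some storage unit $i$ then has
\[
p_{s,i}^*>p_{s,i}\ge p_{s,i}^{\min}>\chi_{s,i}\rho^* ,
\]
so it ends the step full. Hence $x^*(k)=x^{\max}\ge x(k)$, and
\eqref{eq:gap} gives $b(k)\le a(k)\le a(k-1)\le0$.
\end{proof}

The competing trajectory may depend on the whole scenario, and it need
not keep its own storage units synchronized. It may, for instance, charge
one unit from another.

\subsection{Extension to a fixed unit commitment}
In \cite[Problem~2]{PHH}, the setpoints are fixed to $u^*$ and the
schedule $\dVec$ is optimized. The proof above shows that the setpoints
remain optimal for the schedule so chosen.

\begin{cor}\label{cor:schedule}
Let Assumption~2 hold. Fix a scenario and a schedule $\dVec$ for which
$u^*$ is feasible. Among all trajectories from $x^0$ that satisfy
\eqref{eq:balance}, \eqref{eq:dynamics} and \eqref{eq:limits} with this
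scenario and schedule, the trajectory of $u^*$ minimizes both
\[
\sum_{j=1}^k\one p_t(j)\quad\text{and}\quad
\sum_{j=1}^k\one\big(w_r(j)-p_r(j)\big)
\]
for every $k\le N_p$. If Assumption~1 also holds, it minimizes the cost
\eqref{eq:cost} among these trajectories.
\end{cor}

\begin{proof}
In the proof of Proposition~\ref{prop:main}, Assumption~3 and
$\dVec=\mathbf 1$ were used only for feasibility, and the competitor
entered only through \eqref{eq:balance}, \eqref{eq:dynamics} and
\eqref{eq:limits}. The induction does not involve the cost weights. So
$a(k)\le0$ and $b(k)\le0$, which is the first claim. The term $K(\dVec)$
still cancels in \eqref{eq:costgap}, which gives the second.
\end{proof}

\section{Case study}
\label{sec:case}

The following examples can be checked by hand. In all of them, $T_s=1$,
all droop gains equal $1$, the storage power limits are $\pm1$, there is
one conventional unit with range $[0,2]$, and there is one RES with
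$p_r^{\max}=2$. Thus $u_t^*=-1$ and $u_r^*=3$. Each competing trajectory
is realized by the setpoints $u=p$, with $\rho=0$.

\subsection{Behavior of the two sums}
Take one storage unit with energy range $[0,1]$ and $x^0=1$, a constant
demand $-w_d=1$, and $\dVec=\mathbf 1$. Table~\ref{tab:example} compares
$u^*$ with a competitor that discharges and charges one step later. The
sum $a$ rises at $k=2$ and $b$ rises at $k=4$, each exactly to zero. So
$u^*$ is best in the accumulated quantities, but not at each single step.

By \eqref{eq:costgap}, stopping at $N_p=1$ gives $J^*-J=C_s-C_t$, and
stopping at $N_p=3$ gives $J^*-J=-C_s$. Neither inequality in
Assumption~1 can therefore be dropped.

\begin{table}[h]
\centering
\caption{Constant setpoints and a delayed competitor.}
\label{tab:example}
\begin{tabular}{ccccccrr}
\toprule
$k$ & $w_r$ & $(p_t^*,p_s^*,p_r^*)$ & $x^*$ & $(p_t,p_s,p_r)$ & $x$
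    & $a$ & $b$\\
\midrule
1 & 0 & $(0,1,0)$  & 0 & $(1,0,0)$  & 1 & $-1$ & $0$\\
2 & 0 & $(1,0,0)$  & 0 & $(0,1,0)$  & 0 & $0$  & $0$\\
3 & 2 & $(0,-1,2)$ & 1 & $(0,0,1)$  & 0 & $0$  & $-1$\\
4 & 2 & $(0,0,1)$  & 1 & $(0,-1,2)$ & 1 & $0$  & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Non-proportional storage}
Take two storage units with energy range $[0,2]$ and $x^0=(1,2)$, no
renewable power, demands $1$ and $2$, and $\dVec=\mathbf 1$. Under $u^*$
the storage outputs are $(\frac12,\frac12)$ and then $(\frac12,1)$, so
the conventional unit must supply $\frac12$. The outputs $(0,1)$ and then
$(1,1)$ need no conventional power. Hence $J^*-J=(C_t-C_s)/2$, which is
positive for $C_s<C_t$. Assumption~2 cannot simply be omitted.

\subsection{Free choice of the schedule}
Take one storage unit with energy range $[0,1]$ and $x^0=0$, no renewable
power, demand $1$ for two steps, and $C_{\rm sw}=0<C_{\rm on}$. Under
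$u^*$ the storage stays empty, so the conventional unit must run in both
steps, at cost $2C_t+2C_{\rm on}$. Generating $2$ in the first step and
then switching off costs $2C_t+C_{\rm on}$. This is the effect
anticipated in \cite[Sec.~V]{PHH}. It is consistent with
Corollary~\ref{cor:schedule}, because $u^*$ is infeasible for the cheaper
schedule.

\section{Conclusion}

For always-on conventional units that can cover the load, proportional
lossless storage and uniform weights $0\le C_s\le C_t$, the optimality of
the constant setpoints of \cite{PHH} follows from one forward induction
on two sums. With the same storage and cost assumptions, the argument
covers every fixed schedule under which these setpoints are feasible.
Any loss from fixing the setpoints in a unit commitment problem then
comes from the schedules that they make infeasible. Bounding that loss
is left open.

\end{document}
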